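# Sketching Tensor Networks with Spectral Norm Error via Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections approximate matrix products, and more generally the values of tensor networks, with an error proportional to the product of the Frobenius norms of the factors. For $t$ factors of stable rank $s$ this can be exponentially larger in $t$ than the product of the spectral norms, which already bounds the value. We ask how large linear sketches of the individual factors must be to achieve $\epsilon$ times the latter product, for factors of stable rank at most $s$ and arbitrary dimensions. The key quantity is $\kappa$, the largest number of directed paths between two nodes with nonempty and disjoint interiors. We prove the following.

- A one-pass unbiased sketch for every network. For planar networks it has size $O(t^4s^{3\kappa+4}/\epsilon^2)$ per factor.
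- A lower bound of $\Omega(s^{\kappa/2})$ for every network, every linear sketch and every decoder, when $\epsilon\le 1/2$.
- A nonlinear decoder that works with polynomial size whenever any two nodes are joined by at most one directed path. On some such networks every multilinear decoder with the same error in mean square needs exponential size.

Consequently, for planar networks, for networks of bounded depth, and for undirected networks with the error measured in the best orientation, polynomial size is possible if and only if $\kappa$ is bounded. Our bounds concern sketch size, not decoding time. Whether bounded $\kappa$ suffices for all directed networks remains open.

## 1 Introduction

This paper studies the approximation of expressions that combine many large matrices. Examples are the chain product $y^TA_1\cdots A_nx$, the Kronecker product $y^T(A_1\otimes\cdots\otimes A_n)x$, the size of a join of several database relations, and the amplitude of a quantum circuit. Each is the value of a *tensor network*, a directed acyclic graph with a matrix at every node. We want to compress each matrix separately, by a linear map chosen before the data is seen, and estimate the value from the compressed forms. Such sketches can be maintained in one pass under arbitrary updates, and the matrices may be held at different sites.

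Sarlós [18] showed that data independent projections approximate $AB$ with error $\epsilon\|A\|_F\|B\|_F$, and considered longer products. Sketches for general networks give error $\epsilon\prod_v\|A_v\|_F$ [11, 13]. This guarantee deteriorates quickly with the number of factors. The value never exceeds $\prod_v\|A_v\|_2$, so for a chain of $n$ orthogonal projections of rank two between unit vectors, the guarantee says nothing unless $\epsilon<2^{-n/2}$.

For two factors the remedy is known: spectral norms can replace Frobenius norms at a cost linear in the stable rank $\|A\|_F^2/\|A\|_2^2$ [16, 7]. We investigate for which networks such a replacement is possible at polynomial cost. We measure error in units of

$$\Lambda_s(A)=\prod_v\|A_v\|_{(s)},\qquad \|A\|_{(s)}=\max\left\{\|A\|_2,\ \|A\|_F/\sqrt s\right\}.$$

If all stable ranks are at most $s$, then $\Lambda_s$ is the product of the spectral norms.

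Our central result is that the cost is governed by disjoint directed paths. Factors in series are cheap, and so are nodes of high degree in themselves. Factors placed in parallel between two nodes are expensive, each multiplying the necessary size by $\sqrt s$ (Theorem 7). For planar networks this is the only obstacle, and the optimal size is $s^{\Theta(\kappa)}$ up to a fixed polynomial in $t$, $s$ and $1/\epsilon$ (Corollary 9). This class contains all expressions built from ordinary and Kronecker products in which every factor acts on consecutive tensor positions.

We also analyze *multilinear* decoders, which simply contract the sketches. Their cost is governed by a larger parameter $\rho$, the density of disjoint paths among many nodes. For planar networks we determine their exponent of $s$ up to an additive 4 (Theorems 6 and 8). For dense networks they can be far from optimal, and a nonlinear decoder is exponentially better (Theorem 12).

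Two limitations should be stated. The lower bounds are for linear sketches, not for all streaming algorithms. Also, our decoders are not efficient in general. A circuit of nearest-neighbor two-qubit gates is a planar network with $s=4$ and $\kappa\le2$, and estimating its amplitude to this accuracy is BQP-hard [3].

Section 2 proves a norm inequality for networks and analyzes our sketch. Section 3 gives the lower bounds and the first two characterizations. Section 4 treats nonlinear decoding and networks of bounded depth.

### 1.1 Comparison with previous results

Sketches for multi-way joins go back to Dobra et al. [11]. The closest work is that of Heddes et al. [13]. They achieve error $\epsilon\prod_v\|A_v\|_F$ with size $O(|E|/\epsilon^2)$ for trees and $O(3^{|E|}/\epsilon^2)$ in general, where $E$ is the set of edges. Turning these bounds into spectral ones by decreasing $\epsilon$ costs a factor of up to $s^t$. We replace this factor by a polynomial for planar networks of bounded $\kappa$, and show that an exponent growing with $\kappa$ is unavoidable. Related work [1, 17, 5] constructs embeddings that can be applied quickly to structured tensors.

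The spectral bound for two factors in [18] depends on the inner dimension. Magen and Zouzias [16] and Cohen, Nelson and Woodruff [7] obtained bounds in terms of stable rank, and $\|\cdot\|_{(s)}$ is equivalent to the norm used in [7]. The product of spectral norms is the error scale of the quantum algorithm of Arad and Landau [3]. For networks of bounded degree, sketching every edge already gives polynomial size. The difficulty addressed here comes from nodes of unbounded degree.

Several of our tools have precedents. Separators bound the rank of a tensor network [9] and the norms of graph matrices [2]. Comparing Gaussian distributions is a standard method for sketching lower bounds [14]. Gavinsky [12] used a hidden shift between two inputs to separate models of simultaneous communication. The sweep in Section 4, which keeps only the large eigenvalues of a marginal, comes from the tomography of matrix product states [8, 4].

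### 1.2 Preliminaries

**Linear algebra and notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Tensors are regarded as vectors when convenient. Throughout, $s$ is a positive integer and $0<\epsilon\le1/2$.

**Networks.** A network is a directed acyclic graph $G=(V,E)$ with $t=|V|$ nodes and at least one edge. Edge $e$ has a dimension $n_e$. Parallel edges can be merged by multiplying their dimensions, so we assume there are none. Node $v$ holds a real matrix $A_v$. Its rows are indexed by the index tuples of the edges leaving $v$, and its columns by those of the edges entering $v$. The value is

$$\operatorname{val}(A)=\sum_{x\in\prod_e[n_e]}\ \prod_{v\in V}A_v\left(x_{\mathrm{out}(v)},x_{\mathrm{in}(v)}\right).$$

In the proofs we also allow *open* edges, which lack a tail (open inputs) or a head (open outputs). Such a network defines a matrix $N$ from its open inputs to its open outputs. In topological order $N$ is a product of permutations and matrices $A_v\otimes I$. Hence, also for complex entries,

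$$\|N\|_2\le\prod_v\|A_v\|_2.\tag{1}$$

For $U\subseteq V$ let $e(U)$ be the number of edges inside $U$. A *$U$-path* is a directed path with both ends in $U$ whose interior is nonempty and avoids $U$. Let $q(U)$ be the largest number of $U$-paths with pairwise disjoint interiors. We set

$$\kappa=\max_{|U|=2}q(U),\qquad \rho=\max_{U\ne\emptyset}\frac{q(U)}{|U|},\qquad \gamma=\max_{U\neq\emptyset}\frac{e(U)}{|U|}.$$

**Definition 1** *An $(s,\epsilon)$-sketch of size $m$ consists of random linear maps, one for each node, taking $A_v$ to $\mathbb R^m$, and a decoder. The decoder sees the images and the random choices, and outputs $Z$ such that for every input*

$$\Pr\left(|Z-\operatorname{val}(A)|\le\epsilon\Lambda_s(A)\right)\ge2/3.$$

*The sketch is multilinear if $Z$ is linear in each image and $\mathbf E(Z-\operatorname{val}(A))^2\le\epsilon^2\Lambda_s(A)^2/3$. We write $m(G,s,\epsilon)$ for the least size attainable for every choice of the dimensions $n_e$.*

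**Random projections.** We use one rule repeatedly. Let $\xi_i$ be independent zero-mean random vectors with covariances at most $c_iI$, and let $M_F$ be fixed tensors. Then the variables $\langle\bigotimes_{i\in F}\xi_i,M_F\rangle$ for distinct sets $F$ are orthogonal, and

$$\mathbf E\Big\langle\bigotimes_{i\in F}\xi_i,M_F\Big\rangle^2\le\|M_F\|_F^2\prod_{i\in F}c_i.\tag{2}$$

A *CountSketch* [6] with $r$ rows has in each column, independently, one random sign in a uniformly random row.

**Lemma 2** *Let $C$ be a CountSketch with $r$ rows, and let $M,X,Y$ be fixed matrices of suitable shapes.*

1. *$\mathbf E(C^TC)=I$ and $\mathbf E\langle C^TC-I,M\rangle^2\le\frac2r\|M\|_F^2$.*
2. *$\mathbf E\left(\|CX\|_F^2\|CY\|_F^2\right)\le(1+\frac2r)\|X\|_F^2\|Y\|_F^2$.*
3. *If $K$ is a Kronecker product of at most $t$ independent such matrices, then $\langle KX,KY\rangle$ has mean $\langle X,Y\rangle$ and variance at most $((1+\frac2r)^t-1)\|X\|_F^2\|Y\|_F^2$.*

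PROOF: The diagonal of $C^TC-I$ is zero. Its entries above the diagonal have mean zero and variance $1/r$, and are uncorrelated. This gives the first claim. For the second, write $\|CX\|_F^2=\|X\|_F^2+\langle C^TC-I,XX^T\rangle$, do the same for $Y$, and apply the Cauchy–Schwarz inequality. For the third, expand $K^TK=\bigotimes_i(I+(C_i^TC_i-I))$ and use (2). Each coefficient $M_F$ is a product of reshapings of $X$ and $Y$, so $\|M_F\|_F\le\|X\|_F\|Y\|_F$. $\square$

**Lemma 3 (Johnson–Lindenstrauss for inner products [10, 18])** *Let $0<\theta,p<1/2$. A suitably scaled Gaussian matrix $R$ with $O(\theta^{-2}\log(n/p))$ rows has the following property. For any fixed $x,w_1,\dots,w_n$, with probability at least $1-p$ we have $|\langle Rx,Rw_i\rangle-\langle x,w_i\rangle|\le\theta\|x\|_2\|w_i\|_2$ for all $i$.*

## 2 Sketching a network

The variance of a sketch involves Frobenius norms of networks with open edges. The next lemma shows that only the nodes of a separator need to be charged their Frobenius norm.

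**Lemma 4** *Let $N$ be the matrix of a network with open edges. Let $X$ be a set of nodes meeting every directed path, including paths of one node, from a node with an open input to a node with an open output. Then*

$$\|N\|_F\le\prod_{x\in X}\|A_x\|_F\prod_{v\notin X}\|A_v\|_2.$$

PROOF: Scale the matrices so that every factor on the right is 1. Choose $K$ with $\|K\|_F=1$ and $\operatorname{tr}(KN)=\|N\|_F$. We regard $K$ as a new node leading from the open outputs back to the open inputs.

For complex $z$, obtain $K(z)$ by replacing each nonzero singular value $\sigma$ of $K$ with $\sigma^{2(1-z)}$. For $x\in X$, obtain $A_x(z)$ by replacing each nonzero singular value $\sigma$ of $A_x$ with $\sigma^{2z}$. Let $N(z)$ be the resulting matrix of the network and put $f(z)=\operatorname{tr}(K(z)N(z))$. Then $f$ is entire, it is bounded on the strip $0\le\operatorname{Re}z\le1$, and $f(1/2)=\|N\|_F$.

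If $\operatorname{Re}z=0$, then $\|K(z)\|_*=1$ and $\|A_x(z)\|_2\le1$. By (1) we get $|f(z)|\le1$.

If $\operatorname{Re}z=1$, then $\|K(z)\|_2\le1$. Each $A_x(z)$ is a combination of matrices $ab^T$ with unit vectors $a,b$, and the absolute values of the coefficients sum to 1. A node holding $ab^T$ can be split into a source $a$ and a sink $b^T$. Every directed cycle passes through $K$ and therefore meets $X$. After all nodes of $X$ are split, the closed network is thus acyclic, and (1) again gives $|f(z)|\le1$.

The three lines theorem yields $|f(1/2)|\le1$. $\square$

For $U\subseteq V$ let $M_U$ be the network obtained by deleting the nodes of $U$, leaving open the edges between $U$ and $V\setminus U$. For a set $F$ of edges inside $V\setminus U$, obtain $M_{U,F}$ by also cutting each $(a,b)\in F$ into an open output at $a$ and an open input at $b$.

**Lemma 5** *If $\|A_v\|_{(s)}\le1$ for all $v$, then $\|M_{U,F}\|_F^2\le s^{q(U)+|F|}$.*

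PROOF: Let $\mathcal I$ and $\mathcal O$ be the sets of nodes of $M_U$ with an open input and an open output, respectively. Node-disjoint paths from $\mathcal I$ to $\mathcal O$ extend to $U$-paths with disjoint interiors. By Menger's theorem, some set $X$ of at most $q(U)$ nodes meets all paths from $\mathcal I$ to $\mathcal O$.

Let $L$ be the set of nodes reachable from $\mathcal I$ in $G-U-X$. Then $L\cap\mathcal O=\emptyset$, and every edge of $G-U$ with its tail in $L$ has its head in $L\cup X$. For each $(a,b)\in F$, add $a$ to $X$ if $a\in L$, and add $b$ otherwise. Call the result $X'$.

Suppose a path from an open input to an open output of $M_{U,F}$ avoids $X'$. It starts in $\mathcal I\setminus X$ or at the head of a cut edge whose tail is in $L$. In both cases it starts in $L$, and it stays in $L$. It cannot end in $\mathcal O$, so it ends at the tail of a cut edge. That tail lies in $L$ and was added to $X'$, a contradiction. Now apply Lemma 4 to $X'$. $\square$

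Our algorithm compresses in two stages. The two ends of an edge first share a projection to $r$ dimensions. This leaves $r^{\deg v}$ numbers at node $v$, which the node then compresses independently of the others.

---

**Algorithm 1** Estimate of $\operatorname{val}(A)$ with parameters $r$ and $m$

1. For each edge $e$ pick an independent CountSketch $C_e\in\mathbb R^{r\times n_e}$.
2. For each node $v$ pick an independent CountSketch $S_v\in\mathbb R^{m\times r^{\deg v}}$.
3. Define $B_v=\big(\bigotimes_{e\in\mathrm{out}(v)}C_e\big)A_v\big(\bigotimes_{e\in\mathrm{in}(v)}C_e\big)^T$. Store only $S_vB_v$, regarding $B_v$ as a vector.
4. Output the value $Z$ of the network whose matrix at $v$ is $S_v^TS_vB_v$.

---

An update to one entry of $A_v$ changes one stored number, which is found with $\deg v+1$ hash evaluations.

**Theorem 6** *Let $\mu=\max_{U\neq\emptyset}\left(r^{e(U)}s^{q(U)}\right)^{1/|U|}$. Algorithm 1 satisfies $\mathbf E(Z)=\operatorname{val}(A)$ and*

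$$\mathbf{Var}(Z)\le\left[\Big(1+\frac{2s}{r}\Big)^{|E|}\Big(1+\frac{2s\mu}{m}\Big)^{t}-1\right]\Lambda_s(A)^2.$$

*Consequently every network has an unbiased multilinear $(s,\epsilon)$-sketch of size*

$$O\left(t\,s^{\rho+1}\,(4s|E|)^{\gamma}\,\epsilon^{-2}\right).$$

PROOF: We may assume $\|A_v\|_{(s)}=1$ for all $v$.

We begin with the edge projections. Let $\widetilde M_U$ be $M_U$ with $C_e^TC_e$ inserted on each edge inside $V\setminus U$. Write $C_e^TC_e=I+(C_e^TC_e-I)$ and expand. The coefficient of $\bigotimes_{e\in F}(C_e^TC_e-I)$ is $M_{U,F}$. By (2) and Lemmas 2 and 5,

$$\mathbf E\|\widetilde M_U\|_F^2\le\sum_F\Big(\frac2r\Big)^{|F|}s^{q(U)+|F|}=s^{q(U)}\Big(1+\frac{2s}r\Big)^{e(V\setminus U)}.\tag{3}$$

For $U=\emptyset$ we have $\widetilde M_U=\operatorname{val}(B)$, and the term $F=\emptyset$ is $\operatorname{val}(A)$. The same expansion therefore gives

$$\mathbf E\operatorname{val}(B)=\operatorname{val}(A),\qquad\mathbf{Var}(\operatorname{val}(B))\le(1+2s/r)^{|E|}-1.\tag{4}$$

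Now condition on the $C_e$ and put $\xi_v=(S_v^TS_v-I)B_v$. By Lemma 2 it has mean zero and covariance at most $\frac2m\|B_v\|_F^2I$. By multilinearity,

$$Z=\sum_{U\subseteq V}\Big\langle\bigotimes_{u\in U}\xi_u,\ N_U\Big\rangle .$$

Here $N_U$ is the tensor product of an $r\times r$ identity for each edge inside $U$ and of $M_U(B)$, the network $M_U$ evaluated on the matrices $B_v$. The term $U=\emptyset$ is $\operatorname{val}(B)$. Thus $Z$ is unbiased, and (2) gives

$$\mathbf{Var}(Z)\le\mathbf{Var}(\operatorname{val}(B))+\sum_{U\ne\emptyset}\Big(\frac2m\Big)^{|U|}r^{e(U)}\,\mathbf E\Big(\|M_U(B)\|_F^2\prod_{u\in U}\|B_u\|_F^2\Big).$$

If an edge $e$ has an end in $U$, then $C_e$ occurs in exactly two of the squared norms in the last expectation. We remove these matrices one at a time by the second claim of Lemma 2, at a factor of $1+2/r$ each. What remains is $\mathbf E\|\widetilde M_U\|_F^2\prod_{u\in U}\|A_u\|_F^2$. By (3) and $\|A_u\|_F^2\le s$, the term of $U$ is at most

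$$(1+2s/r)^{|E|}(2s\mu/m)^{|U|}.$$

Summing over $U$ and adding (4) proves the variance bound.

Finally take $r=4s|E|$ and $m=\lceil4ts\mu\rceil$. The variance is then less than 2, and $\mu\le r^\gamma s^\rho$. The average of $\lceil6/\epsilon^2\rceil$ independent copies is multilinear and has variance at most $\epsilon^2/3$. Chebyshev's inequality completes the proof. $\square$

**Remark.** A single copy suffices if $r=\lceil24s|E|/\epsilon^2\rceil$ and $m=\lceil24ts\mu/\epsilon^2\rceil$. The sketch is then larger, but its update cost does not depend on $s$ or $\epsilon$. The algorithm never uses the directions of the edges, except through the choice of $m$.

## 3 Lower bounds

Both lower bounds place a random rotation on each of many disjoint paths. The sketches at the ends of the paths are chosen without knowledge of these rotations. We use the identity $\mathbf E(O_{ai}O_{bj})=\delta_{ab}\delta_{ij}/s$ for a Haar orthogonal $s\times s$ matrix $O$.

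Given a family of paths with disjoint interiors, we fill the network as follows. The edges of the paths get dimension $s$, and all other edges dimension 1. The first interior node of path $j$ holds an independent Haar orthogonal matrix $O_j$, and its other interior nodes hold the identity. Nodes on no path hold the scalar 1. All these matrices have $\|\cdot\|_{(s)}=1$. It remains to specify the ends of the paths.

**Theorem 7** *There is an absolute constant $c>0$ such that $m(G,s,\epsilon)\ge c\,s^{\kappa/2}$ for every network $G$.*

PROOF: Let $n=s^\kappa$. Since size 0 is impossible, we may assume that $n$ exceeds a large constant. Take $\kappa$ paths from $u$ to $v$, fill them as above, and put $O=\bigotimes_jO_j$. Let $x,g\in\mathbb R^n$ be independent standard Gaussian vectors and let $b$ be a random sign. Set $A_u=x$ and $A_v=y^T$, where

$$y=(bOx+g)/\sqrt2 .$$

Then $\operatorname{val}(A)=y^TOx$ and $\Lambda_s(A)=\|x\|_2\|y\|_2$. Their ratio tends to $b/\sqrt2$ in probability as $n$ grows. Hence, for large $n$, the sign of the decoder's output equals $b$ with probability at least $0.65$.

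Fix the random choices of a sketch of size $m$, and reveal all $O_j$ to the decoder. Its remaining information is equivalent to $(Px,Qy)$, where $P$ and $Q$ have at most $m$ orthonormal rows. Given $b$ and $O$, these two vectors are jointly Gaussian, with identity covariances and cross-covariance $b\,QOP^T/\sqrt2$.

In the singular bases of $QOP^T$ the distribution splits into independent pairs with correlations $b\sigma_i/\sqrt2$, where $\sigma_i\le1$, and coordinates that do not depend on $b$. The Kullback–Leibler divergence between the cases $b=1$ and $b=-1$ is

$$\sum_i\frac{\sigma_i^2}{1-\sigma_i^2/2}\le2\|QOP^T\|_F^2.$$

By Pinsker's inequality their total variation distance is at most $\|QOP^T\|_F$.

The $O_j$ are independent, so $\mathbf E(OXO^T)=(\operatorname{tr}X/n)I$ for every $X$. It follows that $\mathbf E\|QOP^T\|_F^2\le m^2/n$. No decoder can therefore guess $b$ with probability above $\frac12+\frac{m}{2\sqrt n}$, and $m\ge0.3\sqrt n$. $\square$

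For multilinear decoders, paths between many different pairs of nodes add up.

**Theorem 8** *For every network there are dimensions for which every multilinear $(s,\epsilon)$-sketch has size at least $s^\rho/3$.*

PROOF: We may assume $\rho>0$. Choose $U$ attaining $\rho$, so that $|U|\ge2$. Fill a family of $q=q(U)$ $U$-paths with disjoint interiors as above. Assign unit vectors $a_j$ and $b_j$ to the first and last edge of path $j$. Each node of $U$ holds the tensor product of the vectors on its edges. Thus $\Lambda_s=1$ and $\operatorname{val}(A)=\prod_jb_j^TO_ja_j$.

We compare two distributions. In $\mathcal D_0$ all $a_j$ and $b_j$ are independent and uniform on the sphere. In $\mathcal D_1$ the $a_j$ are independent and uniform, and $b_j=O_ja_j$, so the value is 1.

Fix the random choices of a sketch of size $m$. Its output has the form

$$Z=\Big\langle\Xi,\ \bigotimes_{u\in U}A_u\otimes\bigotimes_jO_j\Big\rangle .$$

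Moreover $\Xi=\Pi\Xi$, where $\Pi$ applies to the factor of each $u\in U$ an orthogonal projection of rank at most $m$.

Under $\mathcal D_0$ the vectors $a_j$, $b_j$ and $O_j$ are independent, and each has second moment matrix $I/s$. Hence

$$\mathbf E_{\mathcal D_0}Z^2=s^{-3q}\|\Xi\|_F^2.$$

Under $\mathcal D_1$ we have $\mathbf E\big((a_j)_i(O_j)_{k'i'}(b_j)_k\big)=\delta_{ii'}\delta_{kk'}/s^2$. Thus $\mathbf E_{\mathcal D_1}Z=s^{-2q}\langle\Xi,\Phi\rangle$. Here $\Phi$, viewed as a matrix between the indices of the nodes of $U$ and those of the $O_j$, is an identity matrix. In particular $\|\Pi\Phi\|_F^2\le m^{|U|}$, and

$$\left(\mathbf E_{\mathcal D_1}Z\right)^2\le s^{-4q}\|\Xi\|_F^2\,m^{|U|}=m^{|U|}s^{-q}\,\mathbf E_{\mathcal D_0}Z^2.$$

By the Cauchy–Schwarz inequality, this remains true when the expectations also cover the random choices of the sketch. The mean square guarantee gives $\mathbf E_{\mathcal D_1}Z\ge1/2$ and $\mathbf E_{\mathcal D_0}Z^2\le9/4$. Hence $m^{|U|}\ge s^q/9$, and $m\ge s^\rho/3$. $\square$

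We now compare the upper and lower bounds.

**Corollary 9** *If $G$ is planar, then*

$$c\,s^{\kappa/2}\le m(G,s,\epsilon)=O\left(t^4s^{3\kappa+4}\epsilon^{-2}\right).$$

*The least size of a multilinear sketch, in the worst case over dimensions, lies between $s^\rho/3$ and $O(t^4s^{\rho+4}\epsilon^{-2})$.*

PROOF: Planarity gives $\gamma\le3$ and $|E|\le3t$. Consider a family of $U$-paths with disjoint interiors. The pairs of nodes it joins form a simple planar graph on $U$, so there are at most $3|U|$ of them. Each pair is joined by at most $\kappa$ of the paths. Hence $\rho\le3\kappa$, and Theorems 6, 7 and 8 apply. $\square$

Many networks come without directions. For a simple undirected graph $H$, every acyclic orientation gives an upper bound on the value, and it is natural to ask for error $\epsilon$ times the smallest of the corresponding quantities $\Lambda_s$. Let $m^*(H,s,\epsilon)$ be the least size achieving this, and define $\kappa$ using undirected paths.

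**Corollary 10** *For every simple undirected graph $H$ with at least one edge,*

$$c\,s^{\kappa/2}\le m^*(H,s,\epsilon)=O\left(t\,s^{\kappa^2+\kappa+1}(4s|E|)^{\kappa+1}\epsilon^{-2}\right).$$

*Hence $m^*\le(ts/\epsilon)^{O(1)}$ holds on a family of graphs if and only if $\kappa$ is bounded on it.*

PROOF: Take $\kappa$ paths between $u$ and $v$. Order the nodes by listing $u$, then the interior of each path in turn, then $v$, then the remaining nodes. This orientation makes all $\kappa$ paths directed, and Theorem 7 gives the lower bound.

For the upper bound we use a theorem of Mader [15]: every finite simple graph with an edge contains adjacent nodes $a,b$ joined by $\min\{\deg a,\deg b\}$ internally disjoint paths.

Let $J$ be a simple graph that has a subdivision in $H$. Any two nodes of $J$ are joined by at most $\kappa+1$ internally disjoint paths, since at most one of the corresponding paths of $H$ is a single edge. So every nonempty subgraph of $J$ has a node of degree at most $\kappa+1$, and $J$ has at most $(\kappa+1)|V(J)|$ edges.

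Apply this to the graph induced on $U$, and to the graph of pairs joined by a family of $U$-paths with disjoint interiors. In every orientation we get $\gamma\le\kappa+1$ and $\rho\le\kappa(\kappa+1)$. Algorithm 1 with these parameters therefore works for all orientations, in particular for the best one. $\square$

**Remark.** If the maximum degree is $d$, then $e(U)+q(U)\le d|U|/2$, so $\mu\le r^{d/2}$ when $r\geq s$. For a fixed graph with $\kappa=d$, such as a large square grid, the optimal exponent of $s$ thus lies between $d/2$ and $d/2+1$.

## 4 Nonlinear decoding

Direct the complete bipartite graph $K_{n,n}$ from left to right and place a node on each edge. This network has $\kappa=1$ but $\rho\ge n/2$. By Theorem 8, multilinear sketches need size at least $s^{n/2}/3$. In this section we show that a different decoder works with polynomial size.

For nodes $v$ and $u$, count the edges entering $u$ that lie on directed paths from $v$ to $u$. Separately, count the edges leaving $v$ that lie on such paths. The *interval degree* $k$ of $G$ is the largest of these counts over all pairs. If any two nodes are joined by at most one directed path, as in the example, then $k=1$.

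Let $N_v(B)$ be the matrix, depending only on the nodes other than $v$, for which $\operatorname{val}(B)=\langle B_v,N_v(B)\rangle$. The other nodes may have exponentially many entries. Nevertheless, $N_v(B)$ always has a short approximate description.

**Lemma 11** *Suppose that all edges have dimension $r$, and let $0<\delta<1$. For each node $v$ there is a finite set $\mathcal W_v$ of matrices of Frobenius norm at most 1, with*

$$\log|\mathcal W_v|\le r^{2k}(ts/\delta)^{O(1)},$$

*that has the following property. Whenever $\|B_u\|_{(s)}\le1$ for all $u\ne v$, some $W\in\mathcal W_v$ satisfies $\|N_v(B)-W\|_F\le3\delta$.*

PROOF: Let $D$ be the set of proper descendants of $v$. Call an edge with head in $D$ *inner* if its tail is in $D\cup\{v\}$, and *outer* otherwise. At most $k$ inner edges enter any node of $D$.

The network on $D$ has only open inputs, so by (1) it is a vector of norm at most 1. Write it as a matrix $F$ whose rows correspond to the edges leaving $v$ and whose columns correspond to the outer edges. Similarly, the network on $V\setminus(D\cup\{v\})$ has only open outputs. It is a matrix $P$ between the edges entering $v$ and the outer edges. Thus

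$$N_v(B)=FP^T,\qquad \|F\|_F\le1,\quad\|P\|_F\le1 .$$

We first show that $FF^T$ is close to a matrix from a small fixed family.

*The exact recursion.* List $D$ in reverse topological order as $u_1,\dots,u_h$. Let $F_j$ be the vector of the network on $u_1,\dots,u_j$. Let $\Gamma_j$ be the partial trace of $F_jF_j^T$ over its outer edges. Then $\Gamma_0=1$ and $\Gamma_h=FF^T$. Furthermore

$$\Gamma_j=(\Psi_j\otimes\mathrm{id})(\Gamma_{j-1}),\qquad\Psi_j(Y)=\operatorname{tr}_{\mathrm{outer}}\big(B_{u_j}^TYB_{u_j}\big).$$

The map $\Psi_j$ acts on the edges leaving $u_j$, and its output lives on a space of dimension $d_j\le r^k$. The map $\Psi_j\otimes\mathrm{id}$ preserves positive semidefiniteness and does not increase the trace of such matrices. Hence it does not increase the nuclear norm of symmetric matrices.

*The approximate recursion.* Put $\eta=\delta^2/(8t\sqrt s)$. Starting from $\widetilde\Gamma_0=1$, we construct positive semidefinite matrices $\widetilde\Gamma_j$ of trace at most 1.

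Let $Y$ be the partial trace of $\widetilde\Gamma_{j-1}$ that keeps only the edges leaving $u_j$. Let $Q_j$ project onto the eigenvectors of $Y$ with eigenvalues above $\eta^2$. Its rank $b$ is at most $\eta^{-2}$. Fix an orthonormal basis of its range, as a function of $\widetilde\Gamma_{j-1}$ alone. We now alter $B_{u_j}^T$ in two steps.

First we replace it by $B_{u_j}^TQ_j$. Write $\widetilde\Gamma_{j-1}$ as a partial trace of $\phi\phi^T$, where $\|\phi\|_2\le1$. The vectors $\alpha=(B_{u_j}^T\otimes I)\phi$ and $\beta=(B_{u_j}^TQ_j\otimes I)\phi$ have norm at most 1, and

$$\|\alpha-\beta\|_2^2=\operatorname{tr}\big(B_{u_j}^T(I-Q_j)Y(I-Q_j)B_{u_j}\big)\le\eta^2s.$$

Since $\|\alpha\alpha^T-\beta\beta^T\|_*\le2\|\alpha-\beta\|_2$, the output of the step changes by at most $2\eta\sqrt s$ in nuclear norm.

Second, the range of $B_{u_j}^TQ_j$ lies in $\mathbb R^{d_j}\otimes L$ for some subspace $L$ of the outer edges with $\dim L\le bd_j$. A change of basis of $L$ does not affect the partial trace. The step is therefore specified by a $bd_j^2\times b$ matrix of spectral norm at most 1. The set of such matrices has an $\eta$-net in the spectral norm with at most $(3/\eta)^{b^2d_j^2}$ elements, all from the set itself. Replace our matrix by a nearest element of a fixed such net. This changes the output by at most $2\eta$ more, and defines $\widetilde\Gamma_j$.

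The errors add up, so

$$\|FF^T-\widetilde\Gamma_h\|_*\le4t\eta\sqrt s=\delta^2/2.$$

The matrix $\widetilde\Gamma_h$ is determined by the chosen net elements. The logarithm of the number of its possible values is at most $t\eta^{-4}r^{2k}\log(3/\eta)$.

*The net.* Let $Q$ project onto the eigenvectors of $\widetilde\Gamma_h$ with eigenvalues above $\delta^2/2$. Its rank is at most $2/\delta^2$, and $\|(I-Q)F\|_2^2\le\delta^2$. Consequently $\|(I-Q)N_v(B)\|_F\le\delta$.

Reversing all edges and transposing all matrices preserves $k$. The same argument therefore gives a projection $Q'$, from an equally small family, with $\|N_v(B)(I-Q')\|_F\le\delta$.

So $N_v(B)$ is within $2\delta$ of $QN_v(B)Q'$. The latter lies in the unit ball of a space of dimension at most $4/\delta^4$ determined by $Q$ and $Q'$. Let $\mathcal W_v$ be the union of $\delta$-nets of these balls over all possible pairs $Q,Q'$. $\square$

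The decoder will look for matrices of small norm that agree with the sketches on every element of $\mathcal W_v$. They need not be close to the true matrices in Frobenius norm.

**Theorem 12** *Every network of interval degree $k$ satisfies $m(G,s,\epsilon)\le(ts/\epsilon)^{O(k)}$.*

PROOF: Assume $\|A_v\|_{(s)}=1$ for all $v$. This is harmless, because the procedure below commutes with scaling each matrix by a positive number.

*Reducing the edges.* Form the matrices $B_v$ as in Algorithm 1, with $r=\lceil400t^4s^2/\epsilon^2\rceil$. By (4) and Chebyshev's inequality,

$$|\operatorname{val}(B)-\operatorname{val}(A)|\le\epsilon/2\tag{5}$$

holds with probability at least $0.98$.

We also need the norms to be preserved. Let $K$ be the Kronecker product of the CountSketches on one side of a node, and let $X$ be fixed. We have $(1+2/r)^t-1\le4t/r$. Summing the third claim of Lemma 2 over pairs of columns gives

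$$\mathbf E\|X^TK^TKX-X^TX\|_F^2\le(4t/r)\|X\|_F^4,$$

and the same quantity bounds the variance of $\|KX\|_F^2$. By Markov's inequality, except with probability $8t^3s^2/r$,

$$\|KX\|_2^2\le\|X\|_2^2+\frac{\|X\|_F^2}{st}\qquad\text{and}\qquad\|KX\|_F^2\le\Big(1+\frac1t\Big)\|X\|_F^2.$$

In that case $\|KX\|_{(s)}^2\le(1+1/t)\|X\|_{(s)}^2$. Apply this to both sides of every node. With probability at least $0.96$,

$$\beta_v:=\|B_v\|_{(s)}\le1+1/t\quad\text{for all }v.\tag{6}$$

*The sketch.* Set $\tau=\epsilon/(180t)$, and take $\mathcal W_v$ from Lemma 11 with $\delta=\tau/\sqrt s$. Node $v$ stores $R_vB_v$, where $R_v$ is the matrix of Lemma 3 with $\theta=\tau/(t\sqrt s)$, $p=1/(10t)$ and $n=|\mathcal W_v|$. Its number of rows is $r^{2k}(ts/\epsilon)^{O(1)}=(ts/\epsilon)^{O(k)}$.

From the sketch, the decoder can evaluate

$$g_v(X)=\max_{W\in\mathcal W_v}\left|\langle X,W\rangle-\langle R_vB_v,R_vW\rangle\right|.$$

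With probability at least $0.9$ we have $g_v(B_v)\le\theta\|B_v\|_F\le\tau\beta_v/t$ for all $v$. All three events occur with probability greater than $2/3$, and we assume that they do.

*The decoder.* Let $B'_v$ minimize $\|X\|_{(s)}+g_v(X)/\tau$, and output $\operatorname{val}(B')$. Comparison with $X=B_v$ shows that

$$\|B'_v\|_{(s)}\le(1+1/t)\beta_v,\qquad g_v(B'_v)\le2\tau\beta_v.$$

Hence $|\langle B'_v-B_v,W\rangle|\le3\tau\beta_v$ for all $W\in\mathcal W_v$, and $\|B'_v-B_v\|_F\le3\sqrt s\beta_v$. By Lemma 11, whenever $\|X_u\|_{(s)}\le1$ for all $u\ne v$,

$$|\langle B'_v-B_v,N_v(X)\rangle|\le3\tau\beta_v+9\delta\sqrt s\,\beta_v=12\tau\beta_v.$$

Now replace $B_v$ by $B_v'$ one node at a time. At each step, every other node $u$ holds a matrix with $\|\cdot\|_{(s)}\le(1+1/t)\beta_u$. Using (6),

$$|\operatorname{val}(B')-\operatorname{val}(B)|\le12t\tau\Big(1+\frac1t\Big)^{t}\prod_v\beta_v\le89\,t\tau\le\epsilon/2.$$

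Together with (5) this proves the theorem. $\square$

**Corollary 13** *If every directed path of $G$ has at most $h$ edges, then $k\le(\kappa+1)^h$. Hence, on a family of networks of bounded depth, $m(G,s,\epsilon)\le(ts/\epsilon)^{O(1)}$ holds if and only if $\kappa$ is bounded.*

PROOF: Fix $v$ and $u$, and suppose that $k'$ edges entering $u$ lie on paths from $v$. Choose a directed tree rooted at $v$ that reaches all their tails and is minimal with this property. It does not contain $u$, since $G$ is acyclic. Attach a separate copy of $u$ below each tail. The resulting tree has $k'$ leaves and depth at most $h$.

A tree node with $j$ children has $j$ internally disjoint paths to $u$, one through each subtree, and at most one of them is a single edge. Thus $j\le\kappa+1$ and $k'\le(\kappa+1)^h$. The edges leaving $v$ are treated symmetrically. The last claim follows from Theorems 7 and 12. $\square$

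## 5 Conclusion

We have shown that bounded $\kappa$ is necessary for polynomial-size linear sketches with spectral norm error. It is also sufficient for planar networks, networks of bounded depth, and undirected networks. Three questions remain.

Is it sufficient for every directed network? We have not settled this. By the proof of Theorem 12, it would be enough to prove Lemma 11 with a function of $\kappa$ in place of $k$.

What is the exact exponent of $s$? For undirected networks our bounds leave a gap between $\kappa/2$ and $O(\kappa^2)$.

Finally, for which networks can the decoder also run in polynomial time?
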